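# A Short Proof of the Inter-Graph Error Bound by Taking Square Roots of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shao, Wu and Fu compress a nearest neighbor graph by splitting it into an intra-graph and an inter-graph. Their main theorem bounds the expected error of the normalized inter-graph under perturbation of the data. We give a short proof of this theorem that uses no lemmas and no matrix expansion. After taking the square root of every weight, a degree is the squared length of a row, so the law of cosines controls the effect of normalization. One Cauchy–Schwarz inequality then bounds the whole error. The proof covers directed and undirected graphs and recovers the original constants. For undirected graphs, it also shows that the second term of the bound can be deleted.

**Index Terms**—Nearest neighbor graph, inter-graph, normalized graph Laplacian, perturbation bound

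## 1 Introduction

Spectral clustering and manifold learning usually start from a similarity graph, and on large datasets even a sparse one is costly to store. The graphs considered here are the following.

**Definition 1.** *A t-NN graph on $m$ samples has an edge from each sample to each of its $t$ nearest other samples. We also allow the undirected versions, in which two samples are joined if either one, or each one, selects the other. In all cases the affinity matrix has at most $2tm$ nonzero entries.*

Shao, Wu and Fu [1] cluster the samples and treat the edges within clusters (the intra-graph) separately from those between clusters (the inter-graph). For the intra-graph they quote a bound of Halko, Martinsson and Tropp [2]. For the inter-graph they move each sample to its cluster center, model the displacement as noise, and prove their main result [1, Theorem 2].

The difficulty is that moving a sample changes degrees as well as weights. The proof in [1] first splits the error into a weight term and a degree term by an asymptotic matrix lemma. It then estimates the two expectations separately, using a second lemma on moments. Both lemmas are proved in a supplement. We avoid this route by a change of variables. Our contributions are:

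- *First*, we prove the full theorem from the law of cosines, one Cauchy–Schwarz inequality and the Lipschitz continuity of the Gaussian kernel.
- *Second*, the proof yields a deterministic bound that does not involve $t$ and assumes nothing about the distribution of the displacements.
- *Finally*, for undirected graphs we show that the first term of the original bound suffices.

## 2 Related Work

The closest work is [1], which contains the only proof of the theorem known to us. Its matrix lemma follows Yan, Huang and Jordan [3], who build on the study of perturbed data in [4]. That approach expands the inverse square root of the perturbed degree matrix and bounds the resulting terms one by one. We keep the noise model of [1] and its use of the mean value theorem on the kernel, but need no expansion.

Other stability results control the worst perturbation of a single weight. Hunter and Strohmer [5, Theorem 8] enclose all weights and degrees between common multiples of their original values. El Karoui and Wu [6, Lemma 2.1] use the largest additive error in a weight. Such bounds do not give the sum of individual variances required here. Divol [7, Lemma A.1] bounds a normalized kernel entrywise by relative degree errors, which must then be estimated. Deberaldini Netto, Brown and Ruiz [8] prove Frobenius bounds for the unnormalized Gaussian kernel, and note that normalization would require control of the degrees.

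Our ingredients are classical. Comparing nonnegative vectors through their square roots is the idea behind the Hellinger distance. The form of the law of cosines in Eq. (3) is the identity behind the Dunkl–Williams inequality in inner product spaces [9]. The factorization used in Section 4.2 is familiar from Szegedy's work on Markov chains [10]. We have not seen them combined to prove a bound of this kind. No result cited in this section is assumed below.

## 3 Framework

We use the model of [1, Section 4.2]. Fix samples $x_1,\dots,x_m$ in Euclidean space, their t-NN graph and a partition into clusters. Let

$$
f(z)=\exp\Big(-\frac{\|z\|^2}{2\gamma^2}\Big),\qquad \theta=\max_z\|\nabla f(z)\|=\frac{1}{\gamma\sqrt e}.
$$

The affinity matrix $W$ has $w_{ij}=f(x_i-x_j)$ on edges and $w_{ij}=0$ elsewhere. The degrees are $d_i=\sum_j w_{ij}$, and $D=\operatorname{diag}(d_1,\dots,d_m)$. The normalized graph Laplacian is $A=D^{-1/2}WD^{-1/2}$, with entries $a_{ij}$.

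**Definition 2.** *Set $\lambda_{ij}=1$ if $(i,j)$ is an edge between different clusters, and $\lambda_{ij}=0$ otherwise. The inter-graph $A_\beta$ is the matrix with entries $\lambda_{ij}a_{ij}$.*

Given displacements $\epsilon_1,\dots,\epsilon_m$, the edges stay fixed and the weights become

$$
\hat w_{ij}=\begin{cases} f(x_i+\epsilon_i-x_j-\epsilon_j), & \lambda_{ij}=1,\\ w_{ij}, & \lambda_{ij}=0.\end{cases}\tag{1}
$$

A hat marks a quantity computed from $\hat W$. For any quantity $z$ we write $\delta z=\hat z-z$, and as in [1] we put $\Delta_D=\hat D-D$.

The noise is independent of the samples, and expectations are over the noise. For a zero-mean vector, $\operatorname{Var}(\epsilon_i)=\mathbb E\|\epsilon_i\|^2$. Since the samples are arbitrary, samples drawn from a mixture, as in [1], are covered by conditioning on them.

The proofs do not depend on how the edges within clusters are treated. To compute degrees in the inter-graph alone, set the weights of those edges to zero. To perturb those edges too, let $\lambda_{ij}$ mark every edge.

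## 4 Theoretical Analysis

### 4.1 Error Bound of Inter-Graph

The following is [1, Theorem 2] with explicit constants. There, hypothesis (3) is assumed with $\eta=o(1)$, and the proof yields the same $\theta$ and $c_1=1+o(1)$.

**Theorem 1.** *Suppose that: (1) $d_i/m>c_0>0$ for all $i$; (2) the $\epsilon_i$ are independent, with zero mean and finite variance; and (3) $\|\Delta_DD^{-1}\|_2\le\eta$ almost surely, for some number $\eta<1$. Then*

$$
\mathbb E\|A_\beta-\hat A_\beta\|_F^2\le\Big(\frac{2}{c_0^2m^2}+\frac{2tc_1}{c_0^4m^3}\Big)\theta^2\sum_{i,j}\lambda_{ij}\big(\operatorname{Var}(\epsilon_i)+2\operatorname{Var}(\epsilon_j)\big),\tag{2}
$$

*where $c_1=3(1-\eta)^{-3}-2$. In particular, $c_1=1+o(1)$ when $\eta=o(1)$.*

**Proof.** By hypotheses (1) and (3), every $d_i$ and $\hat d_i$ is at least $b=(1-\eta)c_0m$. Take square roots of the weights, and split each row $u_i=(u_{ij})_j$ into its length and its direction:

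$$
u_{ij}=\sqrt{w_{ij}},\qquad r_i=\|u_i\|=\sqrt{d_i},\qquad s_i=u_i/r_i.
$$

As $s_i$ and $\hat s_i$ are unit vectors, the law of cosines gives

$$
\|\delta u_i\|^2=(\delta r_i)^2+r_i\hat r_i\|\delta s_i\|^2\ \ge\ (\delta r_i)^2+b\|\delta s_i\|^2.\tag{3}
$$

Subtracting the identity $a_{ij}r_j=s_{ij}u_{ij}$ from its hatted version, we get

$$
r_j\,\delta a_{ij}=\hat s_{ij}\,\delta u_{ij}+u_{ij}\,\delta s_{ij}-\hat a_{ij}\,\delta r_j.
$$

By $r_j^2\ge b$ and Cauchy–Schwarz,

$$
b(\delta a_{ij})^2\le\Big(\hat s_{ij}^2+\frac{u_{ij}^2}{b}+m\hat a_{ij}^2\Big)\Big((\delta u_{ij})^2+b(\delta s_{ij})^2+\frac{(\delta r_j)^2}{m}\Big).
$$

The first factor is at most $2/b+m/b^2$, because weights are at most $1$ and degrees are at least $b$. By Eq. (3), the sum of the second factor over all $i,j$ is at most $2\sum_{i,j}(\delta u_{ij})^2$. Hence

$$
\|\delta A\|_F^2\le\Big(\frac{2}{b^2}+\frac{m}{b^3}\Big)\sum_{i,j}2(\delta u_{ij})^2.\tag{4}
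$$

Since $\sqrt{f(z)}=f(z/\sqrt2)$ and $f$ is $\theta$-Lipschitz, Eq. (1) gives

$$
2(\delta u_{ij})^2\le\theta^2\lambda_{ij}\|\epsilon_i-\epsilon_j\|^2.\tag{5}
$$

Restricting to the inter-graph can only decrease the Frobenius norm, so

$$
\|A_\beta-\hat A_\beta\|_F^2\le\Big(\frac{2}{b^2}+\frac{m}{b^3}\Big)\theta^2\sum_{i,j}\lambda_{ij}\|\epsilon_i-\epsilon_j\|^2.\tag{6}
$$

Now take expectations, using $\mathbb E\|\epsilon_i-\epsilon_j\|^2=\operatorname{Var}(\epsilon_i)+\operatorname{Var}(\epsilon_j)$ for $i\ne j$. It only remains to compare coefficients. The average degree is at most $\min(m,2t)$, so $c_0\le1$ and $c_0m\le2t$. With $\rho=(1-\eta)^{-3}$,

$$
\frac{2}{b^2}+\frac{m}{b^3}\le\frac{2\rho}{c_0^2m^2}+\frac{\rho}{c_0^3m^2}\le\frac{2}{c_0^2m^2}+\frac{3\rho-2}{c_0^3m^2}\le\frac{2}{c_0^2m^2}+\frac{2tc_1}{c_0^4m^3}.\qquad\square
$$

**Remarks.** *First*, Eq. (3) is what shortens the proof. It bounds the changes in the lengths and directions of the rows together. The degrees therefore need no moment estimate of their own, and only one expectation is computed. The number $t$ enters only in the last line, to match the form of Eq. (2). If each row has at most $t$ nonzero entries, then $c_0m\le t$ and $c_1$ can be halved.

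*Second*, Eq. (6) is deterministic. It holds for any displacements and any positive lower bound $b$ on the degrees of $W$ and $\hat W$. In particular, it applies when each $x_i+\epsilon_i$ is the actual center of the cluster of $x_i$, although those displacements depend on the data. If hypothesis (3) holds only on an event $G$, the same proof bounds $\mathbb E[\|A_\beta-\hat A_\beta\|_F^2\mathbf 1_G]$ by the right side of Eq. (2).

*Third*, the bounded support and symmetric distribution of the noise, both assumed in [1], were not used. Independence matters only for the constant. Since $\|\epsilon_i-\epsilon_j\|^2\le\frac32(\|\epsilon_i\|^2+2\|\epsilon_j\|^2)$, Eq. (2) holds under arbitrary dependence among the $\epsilon_i$ with $\frac32\theta^2$ in place of $\theta^2$.

### 4.2 Error Bound for Undirected Graphs

Theorem 1 is now fully proved. For undirected graphs the same variables give a stronger result, because $A$ then depends only on the directions $s_i$.

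**Theorem 2.** *Under the hypotheses of Theorem 1, if the graph is undirected and $\eta\le1/6$, then Eq. (2) holds with $c_1=0$.*

**Proof.** Symmetry gives $a_{ij}=s_{ij}s_{ji}$, so $\delta a_{ij}=\hat s_{ji}\,\delta s_{ij}+s_{ij}\,\delta s_{ji}$. Both coefficients lie in $[0,b^{-1/2}]$. By Eqs. (3) and (5),

$$
\|\delta A\|_F^2\le\frac4b\sum_i\|\delta s_i\|^2\le\frac4{b^2}\sum_i\|\delta u_i\|^2\le\frac{2\theta^2}{b^2}\sum_{i,j}\lambda_{ij}\|\epsilon_i-\epsilon_j\|^2.
$$

As $\lambda_{ij}=\lambda_{ji}$, the last sum has expectation $\frac23\sum_{i,j}\lambda_{ij}(\operatorname{Var}(\epsilon_i)+2\operatorname{Var}(\epsilon_j))$. Finally, $\frac23(1-\eta)^{-2}\le\frac{24}{25}<1$. $\square$

**Remarks.** Eq. (4) holds for any two matrices with entries in $[0,1]$ and row sums at least $b$. In that generality, its term $m/b^3$ has the right order.

To see this, let each of the nodes $1,\dots,t+1$ point to the other $t$ of them, and let every remaining node point to $1,\dots,t$. Give all edges weight $1$, and obtain $\hat W$ by multiplying row $1$ by $(1-h)^2$, where $0<h<1$. Then $\sum_{i,j}(\delta u_{ij})^2=th^2$, while $m-1$ entries in column $1$ of $A$ each change by at least $h/t$. Thus

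$$
\|\delta A\|_F^2\ge\frac{m-1}{t^3}\sum_{i,j}(\delta u_{ij})^2,
$$

and $b=(1-h)^2t$ tends to $t$ as $h\to0$. This example concerns general changes of weights. We do not claim that Eq. (2) is sharp for changes of the form (1).

## 5 Conclusions

We proved the inter-graph error bound of Shao, Wu and Fu by writing each row of square-root weights as a length times a direction. The law of cosines and one Cauchy–Schwarz inequality take the place of the matrix lemma and the separate analysis of the degrees. The resulting estimate is deterministic and applies to directed graphs. For undirected graphs, the same argument removes the second term of the original bound.

## References

[1] M. Shao, X. Wu, and Y. Fu, "Scalable nearest neighbor sparse graph approximation by exploiting graph structure," *IEEE Trans. Big Data*, 2016, doi: 10.1109/TBDATA.2016.2617883.

[2] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, pp. 217–288, 2011.

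[3] D. Yan, L. Huang, and M. I. Jordan, "Fast approximate spectral clustering," in *Proc. 15th ACM SIGKDD Int. Conf. Knowl. Discovery Data Mining*, 2009, pp. 907–916.

[4] L. Huang, D. Yan, M. I. Jordan, and N. Taft, "Spectral clustering with perturbed data," in *Proc. Advances Neural Inf. Process. Syst.*, 2008.

[5] B. Hunter and T. Strohmer, "Performance analysis of spectral clustering on compressed, incomplete and inaccurate measurements," arXiv:1011.0997, 2010.

[6] N. El Karoui and H.-T. Wu, "Connection graph Laplacian methods can be made robust to noise," arXiv:1405.6231, 2014.

[7] V. Divol, "Spectral stability of empirical metric-measure Laplacians," arXiv:2608.23150, 2026.

[8] C. F. Deberaldini Netto, J. Brown, and L. Ruiz, "On the robustness of geometric graph neural networks to manifold perturbations," arXiv:2612.35909, 2026.

[9] C. F. Dunkl and K. S. Williams, "A simple norm inequality," *Amer. Math. Monthly*, vol. 71, no. 1, pp. 53–54, 1964.

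[10] M. Szegedy, "Quantum speed-up of Markov chain based algorithms," in *Proc. 45th Annu. IEEE Symp. Found. Comput. Sci.*, 2004, pp. 32–41.
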